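# A Short Proof for Concave Multi-Armed Bandit Problems

Claude

*Autonomous unpublished manuscript*

# 1 Introduction

## 1.1 Overview of Known Results

In a stochastic bandit problem a learner draws noisy rewards from a collection of arms. One natural goal is to find, with probability at least $1-\delta$, an arm whose expectation is within $\varepsilon$ of the best. For $n$ unrelated arms, Median Elimination [2] does this with $\mathcal O(n\varepsilon^{-2}\log(1/\delta))$ samples. Szögi [1, Theorems 11 and 12] showed that if the expectations form a concave sequence, then

$$\mathcal O\left(\frac1{\varepsilon^2}\left((\log n)^2+\log n\cdot\log\frac1\delta\right)\right)\tag{1}$$

samples suffice, however large or steep the sequence is. We call this the main theorem of [1]. The same work also treats unimodal sequences with a known gap and concave functions on an interval.

The proof in [1] compares the quartile points of an interval, and either certifies that part of the interval can be discarded or certifies that the function is nearly flat. It uses nine lemmas and a separate reduction when $n-1$ is not a power of two. Similar certificates are used for regret minimization by Agarwal et al. [3] and Lattimore [4, Chapter 4].

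The simplest earlier route to (1) that we know goes through Cohen, Lee, Miller, Pachocki and Sidford [5, Lemma 33]. They run ternary search on a Lipschitz convex function with approximate evaluations and return the best point seen. They observe that if the optimum is ever discarded, then a nearly optimal point was evaluated in that very round. Adapting their argument to integer points and adding a union bound gives (1), and indeed a bound of the same order as our Theorem 1.

For concave functions $[0,1]\to[0,1]$, Carpentier, Rouyer, Tsybakov and Akhavan [6] recently removed all logarithmic factors in $1/\varepsilon$, using geometric grids. Their high-probability bound amounts to $\mathcal O(\varepsilon^{-2}\log(1/\delta)(\log\log(1/\delta))^4)$ samples for small $\delta$. Bachoc et al. [7] had obtained a rate without such factors in a model whose confidence intervals never fail. Elimination methods for unimodal bandits are studied in [8, 9].

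## 1.2 Contributions of the Paper

We prove the main theorem with a one-line algorithm: *move to the best-looking of $x-h$, $x$, $x+h$, then halve $h$.* The whole proof, in Section 3, consists of one chain of inequalities between integers, one union bound and one use of concavity.

The move is classical in direct search [10, 11], and keeping the value of the current best point goes back to Kiefer [12]. The idea of examining the round in which the optimum is lost is that of [5]. Combining these removes the certificates of [1, 3, 4]. It also removes the remaining bookkeeping in the route through [5]. There is no interval to maintain, no rounding of division points, no estimate of how fast the rounded intervals shrink, no treatment of the last few arms, and no final selection among earlier queries.

We reprove each of the new guarantees of [1], with our own algorithms, under the same assumptions and with a better bound wherever [1] gives one.

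- **Finitely many concave arms (the main theorem).** For every $n\ge2$, Theorem 1 gives (1) with $(\log n)^2$ reduced to $\log n\cdot\log\log(2n)$.
- **Unimodal arms with a known gap $\Delta$.** The lemma behind Theorem 1 also gives $\mathcal O(\log n+\Delta^{-2}\log(1/\delta))$. The bound of [1, Theorem 8] has $\log(n/\delta)$ in the second term.
- **Concave arms on $[0,1]$.** A separate short argument covers [1, Theorems 9 and 10]. For $L$-Lipschitz functions it gives $\mathcal O(\log(2+L/\varepsilon)+\varepsilon^{-2}\log(1/\delta))$. It also gives the high-probability bound of [6] without the $\log\log(1/\delta)$ factors.

The proof of the main theorem does not use Sections 4 and 5.

# 2 Definitions

## 2.1 Stochastic Bandits

Each arm $x$ has a reward distribution with expectation $f(x)$. Sampling an arm produces a new independent reward from its distribution. As in [1], we assume that $f$ attains its maximum $f^*$, and we fix an arm $x^*$ with $f(x^*)=f^*$.

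**Definition 1.** *An arm $x$ is $\varepsilon$-optimal if $f(x)\ge f^*-\varepsilon$. An algorithm is $(\varepsilon,\delta)$-PAC if the probability that it returns such an arm is at least $1-\delta$.*

Throughout, $\varepsilon>0$ and $0<\delta<1$. Bounds in $\mathcal O$-notation refer to $\varepsilon\le1$ and $\delta\le1/2$.

## 2.2 Subgaussian Random Variables

All arms are assumed to be 1-subgaussian: a reward $X$ of arm $x$ satisfies $\mathbb E\,e^{\lambda(X-f(x))}\le e^{\lambda^2/2}$ for every real $\lambda$. The only result we quote is the standard tail bound [13, Corollary 5.5].

**Statement 1.** *If $g(x)$ is the mean of $N$ samples of arm $x$, then for every $\eta>0$,*

$$\mathbb P\big(|g(x)-f(x)|\ge\eta\big)\le2e^{-N\eta^2/2}.$$

By conditioning on the past, this also holds for $N$ new samples of an arm chosen from earlier observations. We call $|g(x)-f(x)|$ the error of the estimate.

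# 3 Finitely Many Arms with Concave Expectations

**Assumption 1.** *The arms are $0,1,\dots,n-1$, where $n\ge2$.*

**Assumption 2.** *The function $f$ is concave.*

Put $m=\lceil\log_2n\rceil$. Let $g(x)$ be the mean of $N=\lceil128\,\varepsilon^{-2}\log(4m/\delta)\rceil$ samples of arm $x$. It is computed when first needed and never changed. If the integer $x$ is not an arm, put $g(x)=-\infty$.

## 3.1 Algorithm

**Algorithm 1**

> **Input:** $\varepsilon$, $\delta$
>
> Set $x=0$.
>
> **for** $h=2^{m-1},\dots,4,2,1$ **do** replace $x$ by a maximizer of $g$ on $\{x-h,\,x,\,x+h\}$.
>
> **return** $x$

The arms compared in a round are its *candidates*, and the chosen one is its *winner*. Ties are broken arbitrarily.

## 3.2 Correctness and Sample Complexity

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 is $(\varepsilon,\delta)$-PAC, and the number of samples it takes is at most*

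$$2m\left\lceil\frac{128}{\varepsilon^2}\log\frac{4m}{\delta}\right\rceil.$$

Since $\log(4m)=\mathcal O(\log n)$, this implies (1). The proof uses the following lemma, which holds however the winners are chosen.

**Lemma 1.** *If the output is not $x^*$, then in some round, with step $h$ and winner $v$, we have $h\le|x^*-v|<3h$, and the arm $w$ at distance $h$ from $v$ towards $x^*$ is a candidate.*

*Proof.* Take the first round whose winner $v$ satisfies $|x^*-v|\ge h$. There is one, because the last round has $h=1$. This round starts from an arm $u$ with $|x^*-u|<2h$: for the opening round because $x^*<2^m$, and otherwise because $u$ won the preceding round, whose step was $2h$.

Suppose $x^*>v$, the other case being the mirror image. Then

$$v+h\ \le\ x^*\ <\ u+2h\ \le\ v+3h.$$

In particular $v\ne u+h$, so the arm $w=v+h$ is one of the candidates $u$ and $u+h$. □

*Proof of Theorem 1.* At most two new arms are sampled per round. This includes the opening round, in which $-h$ is not an arm. The bound on the number of samples follows. By Statement 1, all errors are below $\varepsilon/8$, except with probability at most $2m\cdot2e^{-N\varepsilon^2/128}\le\delta$.

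Suppose that all errors are below $\varepsilon/8$ and that the output is not $x^*$. Take $h,v,w$ from Lemma 1. Since $v$ won against $w$, we have $f(w)-f(v)\le\varepsilon/4$. By concavity,

$$f^*-f(v)\ \le\ \frac{|x^*-v|}{h}\,\big(f(w)-f(v)\big)\ \le\ \frac{3\varepsilon}4.$$

The value $g(x)$ never decreases during the run, so the output satisfies $f(x)\ge f(v)-\varepsilon/4\ge f^*-\varepsilon$. □

# 4 Finitely Many Unimodal Arms with a Known Gap

We keep Assumption 1 and the notation $m=\lceil\log_2 n\rceil$, and replace concavity by the following condition.

**Assumption 3.** *For a known $\Delta>0$, each unit step towards $x^*$ increases $f$ by at least $\Delta$.*

## 4.1 Algorithm and Sample Complexity

As in [1], we use the fact that distant arms need fewer samples to be told apart.

**Algorithm 2**

> **Input:** $\Delta$, $\delta$
>
> Run the loop of Algorithm 1 from $x=0$ and return its output. In the round with step $h$, compute $g$ at each candidate from $\lceil8(h\Delta)^{-2}\log(12h/\delta)\rceil$ new samples.

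**Theorem 2.** *Under Assumptions 1 and 3, Algorithm 2 returns $x^*$ with probability at least $1-\delta$ and takes at most $3m+32\Delta^{-2}\log(16/\delta)$ samples.*

*Proof.* By Statement 1, the round with step $h$ has an error of at least $h\Delta/2$ with probability at most $\delta/(2h)$. These probabilities add up to less than $\delta$. Suppose that no such error occurs. If the output were not $x^*$, Lemma 1 would give a winner $v$ and a candidate $w$ of the same round with $f(w)\ge f(v)+h\Delta$. Then $g(w)>g(v)$, a contradiction.

Writing $h=2^j$, the number of samples is at most

$$3m+\frac{24}{\Delta^2}\sum_{j\ge0}4^{-j}\log\frac{12\cdot2^j}{\delta}=3m+\frac{32}{\Delta^2}\log\frac{12\cdot2^{1/3}}{\delta},$$

and $12\cdot2^{1/3}<16$. □

# 5 Infinitely Many Arms with Concave Expectations

**Assumption 4.** *The set of arms is $[0,1]$, and $f:[0,1]\to\mathbb R$ is concave.*

Here we use successive elimination [2] on a grid of constant size. As in [6], the interval shrinks while the estimates become more accurate, and the cheap early rounds receive the smallest failure probabilities. The argument of [6] controls $f$ on the whole current interval. We control it on only half of the interval, which allows a uniform grid.

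**Definition 2.** *A closed interval $I\subseteq[0,1]$ of positive length is $t$-good if it contains $x^*$ and also contains a closed interval of length at least $|I|/2$ consisting of $t$-optimal arms.*

## 5.1 Algorithm and Sample Complexity

**Algorithm 3**

> **Input:** $\varepsilon$, $\delta$, $R>0$
>
> Set $I=[0,1]$ and $J=\max\{1,\lceil\log_2(R/\varepsilon)\rceil\}$.
>
> **for** $j=J,\dots,2,1$ **do**
>
> 1. Set $\eta=2^j\varepsilon/12$ and divide $I$ into 72 equal cells.
> 2. Compute $g$ at each of the 73 grid points from $\lceil2\eta^{-2}\log(146\cdot2^j/\delta)\rceil$ new samples.
> 3. Keep the grid points with $g\ge\max g-3\eta$, and let $H$ be their convex hull.
> 4. Replace $I$ by the set of its points within one cell length of $H$.
>
> **return** any point of $H$

**Theorem 3.** *Under Assumption 4, if $f^*-\min f\le R$, then Algorithm 3 is $(\varepsilon,\delta)$-PAC and takes at most $73J+\mathcal O(\varepsilon^{-2}\log(1/\delta))$ samples.*

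**Lemma 2.** *If a round starts with a $12\eta$-good interval and its errors are below $\eta$, then all points of $H$ are $6\eta$-optimal and the new interval is $6\eta$-good.*

*Proof.* By concavity, the map $x\mapsto x^*+(x-x^*)/12$ sends $12\eta$-optimal arms of $I$ to $\eta$-optimal arms of $I$. Hence $I$ contains a closed interval of $\eta$-optimal arms of length $|I|/24$, that is, three cell lengths. Let $B$ be the convex hull of this interval and $x^*$. All of $B$ is $\eta$-optimal, and $B$ contains at least three grid points, one of them within a cell length of $x^*$.

These grid points have $g\ge f^*-2\eta$, while $\max g\le f^*+\eta$, so they are kept. Therefore the new interval contains $x^*$. Also, $H$ covers at least two cells, so it makes up at least half of the new interval. Finally, every kept point has $f\ge\max g-4\eta\ge f^*-6\eta$, and by concavity so does every point of $H$. □

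*Proof of Theorem 3.* By Statement 1, round $j$ has an error of at least $\eta$ with probability at most $2^{-j}\delta$. So with probability at least $1-\delta$ no round has one. The initial interval is $2^J\varepsilon$-good. By Lemma 2 and induction, round $j$ starts with a $2^j\varepsilon$-good interval, and the last $H$ consists of $\varepsilon$-optimal arms.

The number of samples is at most

$$73J+\frac{73\cdot288}{\varepsilon^2}\sum_{j\ge1}4^{-j}\log\frac{146\cdot2^j}{\delta}=73J+\mathcal O\left(\frac1{\varepsilon^2}\log\frac1\delta\right).\qquad\square$$

## 5.2 Lipschitz, Bounded and General Cases

If $f$ is $L$-Lipschitz with $L>2\varepsilon$, take $R=L$. This improves the bound $\mathcal O(\varepsilon^{-2}(\ell^2+\ell\log(1/\delta)))$, with $\ell=\log(L/\varepsilon)$, of [1, Theorem 10]. If $L\le2\varepsilon$, the arm $1/2$ is $\varepsilon$-optimal and no samples are needed.

If $f$ takes values in $[0,1]$, as in [6], take $R=1$. The sample complexity is then $\mathcal O(\varepsilon^{-2}\log(1/\delta))$.

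It remains to treat the setting of [1, Theorem 9], where no bound on $f$ is known.

**Corollary 1.** *Under Assumption 4 alone, there is an $(\varepsilon,\delta)$-PAC algorithm that always terminates.*

*Proof.* Concavity gives $\min f=\min\{f(0),f(1)\}$ and $2f(1/2)\ge f^*+f(1-x^*)\ge f^*+\min f$. Hence

$$f^*-\min f\le2\big(f(1/2)-\min\{f(0),f(1)\}\big).$$

Let $g(0),g(1/2),g(1)$ be single samples. With probability at least $1-\delta/2$, their errors are below $s=\sqrt{2\log(12/\delta)}$. In that case

$$R=2\,\big|g(1/2)-\min\{g(0),g(1)\}\big|+4s$$

is at least $f^*-\min f$. Run Algorithm 3 with inputs $\varepsilon$, $\delta/2$ and $R$. □

# 6 Conclusion

## 6.1 Summary

The main theorem of [1] can be proved without ever certifying where the optimum lies. Algorithm 1 loses the optimum only when a winner beats an arm at least a third of the way towards it. By concavity that winner is already nearly optimal, and later winners look at least as good.

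## 6.2 Future Directions

We have not optimized the constants. Algorithm 1 has small constants but samples equally at every scale, while Algorithm 3 has the better rate but needs a 73-point grid. It would be interesting to obtain the rate of Algorithm 3 with a rule as short as Algorithm 1.

# References

[1] Roland Szögi. *Unimodal Stochastic Multi-Armed Bandit Problems*. MSc thesis, Eötvös Loránd University, 2025.

[2] Eyal Even-Dar, Shie Mannor, and Yishay Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7:1079–1105, 2006.

[3] Alekh Agarwal, Dean P. Foster, Daniel Hsu, Sham M. Kakade, and Alexander Rakhlin. Stochastic convex optimization with bandit feedback. *SIAM Journal on Optimization*, 23(1):213–240, 2013.

[4] Tor Lattimore. *Bandit Convex Optimisation*. arXiv:2402.06535, 2024.

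[5] Michael B. Cohen, Yin Tat Lee, Gary Miller, Jakub Pachocki, and Aaron Sidford. Geometric median in nearly linear time. In *STOC*, 2016. Full version: arXiv:1606.05225, Appendix E.3.

[6] Alexandra Carpentier, Chloé Rouyer, Alexandre Tsybakov, and Arya Akhavan. Sharp optimal algorithm for derivative-free stochastic convex optimization in one dimension. arXiv:2607.12938, 2026.

[7] François Bachoc, Tommaso Cesari, Roberto Colomboni, and Andrea Paudice. A near-optimal algorithm for univariate zeroth-order budget convex optimization. arXiv:2208.06720, 2022.

[8] Jia Yuan Yu and Shie Mannor. Unimodal bandits. In *ICML*, 2011.

[9] Debamita Ghosh, Manjesh K. Hanawal, and Nikola Zlatanov. Fixed budget best arm identification in unimodal bandits. *Transactions on Machine Learning Research*, 2024.

[10] Robert Hooke and T. A. Jeeves. "Direct search" solution of numerical and statistical problems. *Journal of the ACM*, 8(2):212–229, 1961.

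[11] Kevin G. Jamieson, Robert D. Nowak, and Benjamin Recht. Query complexity of derivative-free optimization. In *Advances in Neural Information Processing Systems*, 25, 2012.

[12] Jack Kiefer. Sequential minimax search for a maximum. *Proceedings of the American Mathematical Society*, 4(3):502–506, 1953.

[13] Tor Lattimore and Csaba Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
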